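\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defin}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RGO}{\mathrm{RGO}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\deq}{\coloneqq}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
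\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\law}{law}

\title{The parallel complexity of composite log-concave sampling\\ in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many adaptive rounds are needed to sample from $\pi\propto e^{-f-g}$ on $\R^d$, where $f$ is $\alpha$-strongly convex and $\beta$-smooth and $g$ is convex. The sampler knows the minimizer of $f+g$, and in each round it makes polynomially many calls to $\nabla f$ and to the restricted Gaussian oracle (RGO) for $g$. With $\kappa\deq\beta/\alpha$, we give an algorithm that achieves Wasserstein error $\eps\sqrt{d/\alpha}$ in $\widetilde\cO(\sqrt{\kappa/\eps})$ rounds, in any dimension. We prove that this is optimal up to logarithmic factors when $\kappa\ge2$, $\eps\ll1/\log d$, and $d\ge\kappa^{3/2}\eps^{-7/2}$. The lower bound holds even if $f$ is known and the oracle also returns values and subgradients of $g$, as well as the mean and the log-normalizing constant of the RGO up to inverse-polynomial noise. For $\kappa=2$ and constant error in total variation, the same construction shows that $\widetilde\Omega(d^{1/7})$ rounds and $\widetilde\Omega(d^{1/5})$ calls to this stronger oracle are necessary. Thus well-conditioned composite sampling is inherently sequential, although composite optimization and smooth sampling are not.
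\end{abstract}

\section{Introduction}

In convex optimization, a non-smooth term costs nothing once its proximal map is available. If $f$ is strongly convex and smooth with condition number $\kappa$ and $g$ is any convex function, the accelerated proximal gradient method minimizes $f+g$ in $\cO(\sqrt\kappa\log(1/\eps))$ iterations, exactly as when $g=0$ \cite{BT09,Nes13}.

The corresponding sampling problem is to draw from $\pi\propto\exp(-f-g)$. Following Lee, Shen, and Tian \cite{LST21}, the proximal map is replaced by the restricted Gaussian oracle, which samples from
\[
\RGO_{g,h,v}(x)\propto\exp\Bigl(-g(x)-\frac1{2h}\,\norm{x-v}^2\Bigr)\,.
\]
Liu and Chewi \cite{LC26} gave a proximal gradient sampler that uses $\widetilde\cO(\kappa\sqrt d)$ calls to $\nabla f$ and to this oracle, for every convex $g$. Its step size is about $1/(\beta\sqrt d)$, and its outer iterations are performed one after another.

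Each term alone can be handled much faster. When $f$ is an isotropic quadratic, one RGO call suffices. When $g=0$ and $\kappa$ is bounded, polylogarithmically many rounds of parallel gradient queries suffice \cite{ACV24}, and at constant accuracy so do $d^{o(1)}$ sequential queries \cite{Ope26,Guo26}. One might therefore attribute the cost of composite sampling to the randomness of the RGO. That randomness disappears if we average many parallel calls, which gives the mean of the RGO, that is, the denoiser for the prior $e^{-g}$. This leads to our question:
\begin{center}
\emph{Given many RGO calls per round, is the non-smooth term free, as it is in optimization?\\ If not, what is the optimal number of rounds?}
\end{center}

\subsection{Contributions}

The non-smooth term is not free, and we determine its cost in high dimension. We measure accuracy by $W_2\le\eps\sqrt{d/\alpha}$, so that $\eps$ is the root-mean-square error per coordinate on the natural scale of $\pi$.

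Our first result is an accelerated sampler with $\widetilde\cO(\sqrt{\kappa/\eps})$ rounds for arbitrary convex $g$. It solves for a whole Langevin trajectory twice. The first pass uses the denoiser in place of the proximal map. The second pass averages $\nabla f$ over the fluctuations of the RGO found in the first. At step size $h$, this improves the bound on the error per coordinate from $\sqrt{\beta h}$ to $\beta h$. Both passes have convex potentials, so both can be accelerated.

Our second result is a matching lower bound for $\kappa\ge2$, $\eps\ll1/\log d$, and $d\ge\kappa^{3/2}\eps^{-7/2}$. The difficulty is that the RGO is not a local oracle. With a large step it solves a sampling problem for $g$ outright, which defeats the usual chain constructions. We hide a chain in $g$ behind a rapidly oscillating statistic. The smooth term biases this statistic, so the chain shapes $\pi$. A wide Gaussian cannot bias it, wherever it is centered, so the RGO sees the chain only with a small step.

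The same instances give polynomial lower bounds in total variation at $\kappa=2$. They show in particular that the subpolynomial query bound of \cite{Ope26} does not extend to the composite problem when the RGO is supplemented by accurate denoisers and normalizing constants. We do not determine the optimal exponents in total variation. Table~\ref{tab} summarizes the bounds on rounds.

\begin{table}[ht]
\centering\small
\caption{Rounds for composite sampling with polynomially many calls per round, up to logarithmic factors. The lower bounds assume $\kappa\ge2$.}
\label{tab}
\begin{tabular}{@{}lllll@{}}
\toprule
Result & Bound & Accuracy & Rounds & Range\\
\midrule
Liu and Chewi \cite{LC26} & upper & total variation & $\kappa\sqrt d$ & all\\
Theorem~\ref{thm:upper} & upper & $W_2\le\eps\sqrt{d/\alpha}$ & $\sqrt{\kappa/\eps}$ & $\eps\le1$\\
Corollary~\ref{cor:tight} & lower & $W_2\le\eps\sqrt{d/\alpha}$ & $\sqrt{\kappa/\eps}$ & $(\kappa^3/d^2)^{1/7}\le\eps\ll1/\log d$\\
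Corollary~\ref{cor:tv} & lower & total variation & $\kappa^{2/7}d^{1/7}$ & $\kappa\le d^{2/3}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Other related works}

\paragraph{Composite sampling}
The high-accuracy samplers of \cite{LST21,MFWB22} have linear dimension dependence. The latter also uses the normalizing constant of the RGO, which our lower bound allows. The $\sqrt d$ rate was obtained in \cite{FYC23} for semi-smooth $g$ and in \cite{LC26} for all convex $g$. Dang and Liang \cite{DL26} treat composite sampling by epigraph lifting. Accelerated proximal samplers for smooth targets appear in \cite{YGC26}.

\paragraph{Parallel sampling}
Solving for a Langevin trajectory in parallel goes back at least to \cite{SL19,ACV24}. Dogariu \cite{Dog26} proves lower bounds on rounds for smooth log-concave targets with derivative oracles. Kou and Wang \cite{KW26} prove lower bounds for Gaussian mixtures with scores that are accurate only in $L^2$. We are not aware of an earlier lower bound on rounds for composite sampling with an RGO.

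\paragraph{Lower bound constructions}
Our chain is Nemirovski's maximum of affine functions \cite{Nem94}; see also \cite{DG19,BJLLS19}. Cosine perturbations of a Gaussian were used as hard instances for Metropolis-adjusted Langevin in \cite{CLA21}. Zhou and Suzuki \cite{ZS26} use gates that depend on energy statistics to prove a lower bound of $\exp(\Omega(\log^{1/3}d))$ gradient queries for $g=0$. Our gate has a different purpose, which is to disable a non-local oracle.

\section{Preliminaries}

Throughout, $g:\R^d\to\R\cup\{\infty\}$ is closed and convex, and its domain has non-empty interior. The notation $\lesssim$ hides absolute constants. For a measure $\rho$, we write $\bar\rho$ for its translate with mean zero.

\subsection{Strongly log-concave measures}

We use the following standard facts; see \cite{Che26}.

\begin{lemma}\label{lem:slc}
Let $\rho$ be $(1/t)$-strongly log-concave on $\R^d$ with mode $x_0$, and let $X\sim\rho$.
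\begin{enumerate}
\item $\operatorname{Cov}(X)\preceq tI$ and $\E\norm{X-x_0}^2\le td$.
\item For a unit vector $a$, $\bP(|\ip a{X-\E X}|\ge r)\le2e^{-r^2/(2t)}$.
\item If $\phi$ is $G$-Lipschitz and $\rho'\propto e^{-\phi}\rho$, then $W_2(\rho,\rho')\le tG$.
\end{enumerate}
\end{lemma}
The third statement combines the log-Sobolev and Talagrand inequalities.

\subsection{Oracles and rounds}

In one \emph{round}, an algorithm submits a list of queries that depends only on its own randomness and on the answers from earlier rounds. Computation between rounds is not counted. Our upper bound uses only $\nabla f$ and samples from the RGO. Our lower bound allows more.

\begin{defin}[Rich oracle]\label{def:rich}
The rich oracle for $g$ with precision $\ell$ answers two kinds of queries.
\begin{itemize}
\item Given $x\in\R^d$, it returns $g(x)$ and $\partial g(x)$.
\item Given any $t>0$ and $v\in\R^d$, it returns an exact sample from $\RGO_{g,t,v}$. It also returns the mean of $\RGO_{g,t,v}$ and the number $\log\int\exp(-g(x)-\norm{x-v}^2/(2t))\,\mathrm dx$, with independent $\cN(0,e^{-2\ell})$ noise added to each of these $d+1$ coordinates.
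\end{itemize}
\end{defin}

\section{Main results}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $f$ be $\alpha$-strongly convex and $\beta$-smooth, let $g$ be convex, and let $\kappa\deq\beta/\alpha$ and $\eps\in(0,1]$. Assume access to $x_*=\arg\min(f+g)$, to $\nabla f$, and to the RGO for $g$. Algorithm~\ref{alg} returns $X$ with $W_2(\law X,\pi)\le\eps\sqrt{d/\alpha}$ in
\[
\cO\Bigl(\sqrt{\kappa/\eps}\,\log^2(2\kappa/\eps)\Bigr)
\]
rounds. Each round has $\cO((\kappa/\eps)^{11})$ oracle calls, independently of $d$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $\kappa\ge2$, $\ell\ge\log d$, and $0<\eps\le c/\ell$. Consider a randomized algorithm that is given $f$ and uses the rich oracle for $g$ with precision $\ell$. Suppose that either
\begin{enumerate}
\item[(i)] it makes at most $R$ rounds of at most $e^\ell$ calls each, where
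\[
1\le R\le c\min\Bigl\{\sqrt{\frac{\kappa}{\eps\ell}},\ \Bigl(\frac{\eps^2d}{\ell}\Bigr)^{1/3}\Bigr\}\,,\quad\text{or}
\]
\item[(ii)] it makes at most $N$ calls in total, where
\[
1\le N\le\frac c\ell\min\Bigl\{\sqrt{\frac{\kappa}{\eps\ell}},\ \frac{\eps^2d}{\ell}\Bigr\}\,.
\]
\end{enumerate}
Then there are a $1$-strongly convex, $\kappa$-smooth $f$ and a convex $g$, both minimized at $0$, on which the output law $\widehat\pi$ satisfies $W_2(\widehat\pi,\pi)>\eps\sqrt d$ and $\norm{\widehat\pi-\pi}_{\TV}\ge0.9$.
\end{theorem}

In the next two corollaries, we fix a constant $C\ge12$ and take $\ell=C\log d$. Thus a round has at most $d^C$ calls, and the noise in the rich oracle has size $d^{-C}$.

\begin{cor}[Optimal number of rounds]\label{cor:tight}
If $\kappa\ge2$, $\eps\le c/\ell$, and $d\ge\kappa^{3/2}\eps^{-7/2}$, the optimal number of rounds for $W_2\le\eps\sqrt{d/\alpha}$ is $\sqrt{\kappa/\eps}$ up to factors polylogarithmic in $d$. This holds with the RGO and also with the rich oracle.
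\end{cor}

\begin{cor}[Total variation]\label{cor:tv}
For $\kappa\ge2$, sampling to total variation error less than $0.9$ with the rich oracle requires $\widetilde\Omega(\min\{(\kappa^2d)^{1/7},d^{1/3}\})$ rounds and $\widetilde\Omega(\min\{(\kappa^2d)^{1/5},d\})$ calls.
\end{cor}

\begin{proof}[Proof of the corollaries]
In the first corollary, $(\eps^2d)^{1/3}\ge\sqrt{\kappa/\eps}$ and $\kappa/\eps\le d$, so both theorems apply. For the second, take $\eps=\min\{c/\ell,(\kappa^3/(d^2\ell))^{1/7}\}$ in (i) and $\eps=\min\{c/\ell,(\kappa\ell/d^2)^{1/5}\}$ in (ii).
\end{proof}

\begin{remark}
We comment on the scope of these results.
\begin{itemize}
\item The hard $f$ is explicit and is a sum of univariate functions. The lower bound therefore also covers Douglas--Rachford type schemes that use an RGO for each term.
\item The rich oracle does not include the proximal map of $g$, and our lower bound does not cover algorithms that use it.
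\item At the accuracy $W_2\le1/\sqrt\alpha$, Theorem~\ref{thm:upper} gives $\widetilde\cO(\sqrt\kappa\,d^{1/4})$ rounds without a warm start.
\end{itemize}
\end{remark}

\paragraph{The algorithm}
After rescaling, translating, and moving a linear term from $f$ to $g$ as in \cite{LST21,LC26}, we may assume that $\alpha=1$, $\beta=\kappa$, and $0$ minimizes both $f$ and $g$. Let $h\deq c_0\eps/\kappa$ for a small absolute constant $c_0$. Write $\nu_v\deq\RGO_{g,h,v}$ and let $\m(v)$ be its mean.

For a centered measure $\sigma$ with finite variance, let $f_\sigma(x)\deq\E_{\xi\sim\sigma}f(x+\xi)$. Define $v_\sigma(y)$ and $F_\sigma(y)$ by
\begin{equation}\label{eq:drift}
v_\sigma(y)=y-h\nabla f_\sigma\bigl(\m(v_\sigma(y))\bigr)\,,\qquad F_\sigma(y)\deq\frac{y-\m(v_\sigma(y))}h\,.
\end{equation}
Given $\sigma_1,\dots,\sigma_M$ and noise vectors $\zeta_1,\dots,\zeta_M$, the \emph{path equation} is
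\begin{equation}\label{eq:path}
\frac{y_i-y_{i-1}}\eta+F_{\sigma_i}(y_i)=\zeta_i\,,\qquad i=1,\dots,M\,,\qquad y_0=0\,.
\end{equation}
The routine \textsc{SolvePath} of \S~\ref{ssec:solve} returns approximations to the centers $v_{\sigma_i}(y_i)$ of its solution.

\begin{algorithm}[ht]
\caption{\textsc{ParallelCompositeSampler}$(f,g,h)$}\label{alg}
\begin{algorithmic}
\State Set $\eta=h^4$ and $M=2\lceil4h^{-4}\log(1/h)\rceil$. Draw independent $\zeta_1,\dots,\zeta_M\sim\cN(0,2I/\eta)$.
\State Run \textsc{SolvePath} with $\sigma_i=\delta_0$ for all $i$, obtaining centers $\widehat v^{(1)}_i$.
\State Run \textsc{SolvePath} with the same noise and $\sigma_i=\bar\nu_{\widehat v^{(1)}_i}$, obtaining centers $\widehat v^{(2)}_i$.
\State Draw $i$ uniformly from $\{M/2+1,\dots,M\}$ and \textbf{return} $X\sim\nu_{\widehat v^{(2)}_i}$.
\end{algorithmic}
\end{algorithm}

\section{Analysis of the accelerated solver}

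The path equation is the sum of a known monotone linear operator and a gradient. Such equations can be solved at the accelerated rate \cite{CLO17,CW23}. We include a proof because we need a version with gradient errors.

\begin{lemma}\label{lem:acc}
On a Euclidean space, let $\Phi$ be $\frac12$-strongly convex and $\frac1h$-smooth, and let $\D$ be linear with $\ip{\D y}y\ge0$ for all $y$. Let $y^\circ$ be the unique solution of $\D y+\nabla\Phi(y)=\zeta$. Put $q\deq\sqrt{h/2}$. Given $y,p$ and an error $e$, define
\begin{equation}\label{eq:acc}
w=\frac{y+qp}{1+q}\,,\qquad(1+q+2q\D)\,p^+=p+qw-2q\,(\nabla\Phi(w)+e-\zeta)\,,\qquad y^+=\frac{y+qp^+}{1+q}\,.
\end{equation}
Then $\cE(y,p)\deq\Phi(y)-\Phi(y^\circ)-\ip{\nabla\Phi(y^\circ)}{y-y^\circ}+\frac14\norm{p-y^\circ}^2$ satisfies
\[
(1+q/2)\,\cE(y^+,p^+)\le\cE(y,p)+2q\,\norm e^2\,.
\]
\end{lemma}

\begin{proof}
By translating and subtracting an affine function from $\Phi$, we may assume that $y^\circ$, $\zeta$, $\Phi(0)$, and $\nabla\Phi(0)$ vanish. Since $y^+-w=\frac q{1+q}(p^+-p)$, smoothness and then strong convexity give
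\begin{align*}
(1+q)\,\Phi(y^+)&\le(1+q)\,\Phi(w)+\ip{\nabla\Phi(w)}{(y-w)+q\,(p^+-w)}+\tfrac14\norm{p^+-p}^2\\
&\le\Phi(y)+q\ip{\nabla\Phi(w)}{p^+}-\tfrac q4\norm w^2+\tfrac14\norm{p^+-p}^2\,.
\end{align*}
Take the inner product of the equation for $p^+$ with $p^+$ and drop $\ip{\D p^+}{p^+}\ge0$. This gives
\[
q\ip{\nabla\Phi(w)}{p^+}\le\tfrac14\bigl(\norm p^2-\norm{p^+}^2-\norm{p^+-p}^2\bigr)+\tfrac q4\bigl(\norm w^2-\norm{p^+}^2\bigr)+q\,\norm e\norm{p^+}\,.
\]
Hence $(1+q)\,\cE(y^+,p^+)\le\cE(y,p)+q\norm e\norm{p^+}$. The last term is at most $\frac q2\cE(y^+,p^+)+2q\norm e^2$.
\end{proof}

\section{Proof of the upper bound}

Let $\pi_y\deq\RGO_{f+g,h,y}$, and write $\pi*\cN(0,hI)\propto e^{-U}$. Then $h\nabla U(y)=y-\E_{\pi_y}X$. By Lemma~\ref{lem:slc}, $\nabla^2U=I/h-\operatorname{Cov}(\pi_y)/h^2$ lies between $I/2$ and $I/h$. If $Y\sim e^{-U}$ and $X\sim\pi_Y$, then $X\sim\pi$. We compare the algorithm with Langevin dynamics for $U$.

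\subsection{A monotonicity lemma}

\begin{lemma}\label{lem:mono}
Let $\phi,\phi'$ be strongly convex and smooth, and let $(X,X')$ be the optimal coupling of $\rho\propto e^{-g-\phi}$ and $\rho'\propto e^{-g-\phi'}$. Then
\[
\E\ip{\nabla\phi(X)-\nabla\phi'(X')}{X-X'}\le0\,.
\]
In particular, $W_2(\nu_v,\nu_{v'})\le\norm{v-v'}$ and $W_2(\pi_y,\pi_{y'})\le\norm{y-y'}$.
\end{lemma}

\begin{proof}
The functional $\cG(\mu)\deq\int g\,\mathrm d\mu+\int\mu\log\mu$ is convex along Wasserstein geodesics \cite{McC97}, and $\rho$ minimizes $\cG(\mu)+\int\phi\,\mathrm d\mu$. Comparing $\rho$ with the law of $X+s\,(X'-X)$ and letting $s\downarrow0$ gives
\[
0\le\cG(\rho')-\cG(\rho)+\E\ip{\nabla\phi(X)}{X'-X}\,.
\]
Add the same inequality with the roles exchanged. For the last claim, take quadratic $\phi,\phi'$, with $g$ and then with $f+g$.
\end{proof}

\subsection{The surrogate drift}

By Lemma~\ref{lem:mono}, $\m$ is $1$-Lipschitz. So $v\mapsto y-h\nabla f_\sigma(\m(v))$ is a contraction with factor $\beta h\le1/2$. It follows that $v_\sigma$ in \eqref{eq:drift} is well defined and $2$-Lipschitz.

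\begin{lemma}\label{lem:potential}
We have $F_\sigma=\nabla\Phi_\sigma$ for a $\frac12$-strongly convex and $\frac1h$-smooth function $\Phi_\sigma$.
\end{lemma}

\begin{proof}
We use the known fact that the denoiser is a proximal map; see \cite{Gri11}. Indeed, $\m=\nabla\psi$ for the convex function $\psi(v)\deq h\log\int\exp(\ip vx/h-\norm x^2/(2h)-g(x))\,\mathrm dx$. Since $\m$ is $1$-Lipschitz, $\Gamma\deq(\psi^*-\norm\cdot^2/2)/h$ is convex, and $\m=\prox_{h\Gamma}$. By \eqref{eq:drift}, $\m(v_\sigma(y))=\prox_{h(\Gamma+f_\sigma)}(y)$. Thus $F_\sigma$ is the gradient of the Moreau envelope of the $1$-strongly convex function $\Gamma+f_\sigma$. This envelope is $\frac1{1+h}$-strongly convex and $\frac1h$-smooth.
\end{proof}

The next lemma is the main estimate. The mismatch between the old fluctuations and the true ones enters with weight $\beta$. The mismatch for the new fluctuations is controlled with the larger weight $1/h$.

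\begin{lemma}\label{lem:key}
Let $y,y'\in\R^d$ and $v=v_\sigma(y)$. Put $\Delta m\deq\m(v)-\E_{\pi_{y'}}X$, $\omega\deq W_2(\bar\nu_v,\bar\pi_{y'})$, and $\omega_0\deq W_2(\sigma,\bar\pi_{y'})$. Then
\[
\ip{F_\sigma(y)-\nabla U(y')}{y-y'}\ge\frac{\norm{y-y'}^2}4+\frac{\norm{\Delta m}^2}2+\frac{\omega^2}{2h}-\frac{\beta\omega_0^2}4-\frac{\beta^2h^2d}2\,.
\]
\end{lemma}

\begin{proof}
Couple $X=m+\xi\sim\nu_v$ and $X'=m'+\xi'\sim\pi_{y'}$ optimally, where $m,m'$ are the means. Then $\E\norm{\xi-\xi'}^2=\omega^2$. Put $b\deq\nabla f_\sigma(m)$, $b'\deq\E\nabla f(X')$, and $\Delta F\deq F_\sigma(y)-\nabla U(y')$.

Apply Lemma~\ref{lem:mono} with $\phi=\norm{\cdot-v}^2/(2h)$ and $\phi'=f+\norm{\cdot-y'}^2/(2h)$. Since $v=y-hb$,
\[
\nabla\phi(X)-\nabla\phi'(X')=-\Delta F+(b-b')+\frac{\xi-\xi'}h-(\nabla f(X')-b')\,.
\]
The last two terms are centered, and $\E\norm{\nabla f(X')-b'}^2\le\beta^2hd$. Therefore
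\begin{equation}\label{eq:k1}
\ip{\Delta F}{\Delta m}\ge\ip{b-b'}{\Delta m}+\frac{\omega^2}h-\beta\sqrt{hd}\;\omega\ge\ip{b-b'}{\Delta m}+\frac{\omega^2}{2h}-\frac{\beta^2h^2d}2\,.
\end{equation}

Next, couple $\xi_0\sim\sigma$ optimally with $\xi'$. The function $f_0\deq f-\norm\cdot^2/2$ is convex and $\beta$-smooth. With $r\deq\nabla f_0(m+\xi_0)-\nabla f_0(m'+\xi')$, cocoercivity gives
\[
\ip r{\Delta m}\ge\frac{\norm r^2}\beta-\norm r\norm{\xi_0-\xi'}\ge-\frac\beta4\norm{\xi_0-\xi'}^2\,.
\]
Since $b-b'=\Delta m+\E r$, we obtain
\begin{equation}\label{eq:k2}
\ip{b-b'}{\Delta m}\ge\norm{\Delta m}^2-\beta\omega_0^2/4\,.
\end{equation}
Finally, $y-y'=\Delta m+h\Delta F$. Hence $\ip{\Delta F}{y-y'}=\ip{\Delta F}{\Delta m}+h\norm{\Delta F}^2$ and $\norm{y-y'}^2\le2\,(\norm{\Delta m}^2+h\norm{\Delta F}^2)$. Combining these with \eqref{eq:k1} and \eqref{eq:k2} proves the lemma.
\end{proof}

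\subsection{Comparison with the ideal path}

Boldface denotes sequences indexed by $i=1,\dots,M$, with the averaged inner product $\ip{\mathbf y}{\mathbf y'}\deq\frac1M\sum_i\ip{y_i}{y_i'}$. The operator $(\D\mathbf y)_i\deq(y_i-y_{i-1})/\eta$, with $y_0=0$, satisfies $\ip{\D\mathbf y}{\mathbf y}\ge\norm{y_M}^2/(2M\eta)\ge0$. Let $\mathbf y^*$ solve \eqref{eq:path} with $\nabla U$ in place of $F_{\sigma_i}$.

\begin{lemma}\label{lem:ideal}
For all $i$, $\E\norm{y_i^*}^2\lesssim d$. For $i\ge M/2$, $W_2(\law y_i^*,\pi*\cN(0,hI))\le8h\sqrt d$.
\end{lemma}

\begin{proof}
Let $(Y_t)$ be the stationary Langevin diffusion for $U$ whose noise increments on the grid are $\eta\zeta_i$. We have $\E\norm{Y_0}^2\le2d$ and $\E\norm{\nabla U(Y_0)}^2=\E\Delta U(Y_0)\le d/h$. So $\norm{Y_t-Y_{t'}}_{L^2}\le3\sqrt{\eta d}$ for $|t-t'|\le\eta$. For $e_i\deq y_i^*-Y_{i\eta}$,
\[
e_i+\eta\,\bigl(\nabla U(y_i^*)-\nabla U(Y_{i\eta})\bigr)=e_{i-1}+\int_{(i-1)\eta}^{i\eta}\bigl(\nabla U(Y_t)-\nabla U(Y_{i\eta})\bigr)\,\mathrm dt\,.
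\]
Strong convexity gives $(1+\eta/2)\norm{e_i}_{L^2}\le\norm{e_{i-1}}_{L^2}+3\eta\sqrt{\eta d}/h$. Since $\eta=h^4$, this yields $\norm{e_i}_{L^2}\le e^{-i\eta/4}\sqrt{2d}+6h\sqrt d$. Both claims follow.
\end{proof}

Let $\mathbf y^\circ$ solve \eqref{eq:path}, with centers $v_i^\circ\deq v_{\sigma_i}(y_i^\circ)$. Apply Lemma~\ref{lem:key} to each pair $(y_i^\circ,y_i^*)$. The average of the left-hand sides is $-\ip{\D(\mathbf y^\circ-\mathbf y^*)}{\mathbf y^\circ-\mathbf y^*}\le0$. Hence
\begin{equation}\label{eq:compare}
\frac{\norm{\mathbf y^\circ-\mathbf y^*}^2}4+\frac{\norm{\Delta\mathbf m}^2}2+\frac{\norm{\boldsymbol\omega}^2}{2h}\le\frac{\beta\norm{\boldsymbol\omega_0}^2}4+\frac{\beta^2h^2d}2\,.
\end{equation}
This inequality is deterministic, so the $\sigma_i$ may depend on the noise. In both passes, $\sigma_i$ has total variance at most $hd$, so $\norm{\boldsymbol\omega_0}^2\le2hd$. In particular, $\E\norm{\mathbf y^\circ}^2\lesssim d$.

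\subsection{Solving the path equation}\label{ssec:solve}

\begin{lemma}\label{lem:solve}
In either pass, there is a routine \textsc{SolvePath} that returns $\widehat{\mathbf v}$ with $\E\norm{\widehat{\mathbf v}-\mathbf v^\circ}^2\lesssim h^4d$. It uses $\cO(h^{-1/2}\log^2(1/h))$ rounds of $\cO(h^{-11})$ calls.
\end{lemma}

\begin{proof}
We first evaluate $v_\sigma(y)$ and $F_\sigma(y)$ for $\sigma=\bar\nu_{v'}$. Let $B\deq\lceil h^{-6}\rceil$. Starting from $v=0$, repeat
\[
v\gets y-\frac hB\sum_{j=1}^B\nabla f(\bar X+X_j'-\bar X')\,,
\]
where $X_j\sim\nu_v$ and $X_j'\sim\nu_{v'}$ are fresh samples and the bars denote their averages. For $\sigma=\delta_0$, omit the primed terms. Each update takes two rounds.

The update differs from $y-h\nabla f_\sigma(\m(v))$ by at most $3\beta h\sqrt{hd/B}$ in $L^2$. Also $\norm{\m(0)}\le\sqrt{hd}$ by Lemma~\ref{lem:slc}, so $\norm{v_\sigma(y)}\le2\,(\norm y+\sqrt d)$. After $\cO(\log(1/h))$ updates, the $L^2$ error in $v_\sigma(y)$ is $\lesssim h^3(\norm y+\sqrt d)$. One more batch estimates $F_\sigma(y)$ with $L^2$ error $\lesssim h^2(\norm y+\sqrt d)$.

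Now condition on the noise and on the $\sigma_i$. Run \eqref{eq:acc} from $\mathbf y=\mathbf p=0$ with $\Phi(\mathbf y)\deq\frac1M\sum_i\Phi_{\sigma_i}(y_i)$, evaluating the $M$ components of $\nabla\Phi(\mathbf w)$ in parallel. Since $\norm{\mathbf w-\mathbf y^\circ}^2\le4\cE$, the error satisfies
\[
\E\norm{\mathbf e}^2\lesssim h^4\,(d+\norm{\mathbf y^\circ}^2+\E\cE)\,.
\]
For small $c_0$, Lemma~\ref{lem:acc} gives
\[
(1+q/2)\,\E\cE^+\le(1+q/4)\,\E\cE+\cO\bigl(qh^4(d+\norm{\mathbf y^\circ}^2)\bigr)\,.
\]
Initially $\cE\le\norm{\mathbf y^\circ}^2/h$. After $\cO(h^{-1/2}\log(1/h))$ iterations, $\E\norm{\mathbf y-\mathbf y^\circ}^2\lesssim h^4(d+\norm{\mathbf y^\circ}^2)$. Return estimates of $v_{\sigma_i}(y_i)$. The claim follows since $v_\sigma$ is $2$-Lipschitz and $\E\norm{\mathbf y^\circ}^2\lesssim d$. Each round has $\cO(MB)=\cO(h^{-11})$ calls.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

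In the first pass, $\sigma_i=\delta_0$ and $\norm{\boldsymbol\omega_0}^2\le hd$. As $\beta h\le1/2$, \eqref{eq:compare} gives $\norm{\boldsymbol\omega}^2\le\beta h^2d$.

Centering does not increase $W_2$. By Lemmas~\ref{lem:mono} and~\ref{lem:solve}, the second pass therefore starts with
\[
\E\norm{\boldsymbol\omega_0}^2\lesssim\beta h^2d+h^4d\lesssim\beta h^2d\,.
\]
Applying \eqref{eq:compare} to the second pass, we obtain
\[
\E\,\frac1M\sum_{i=1}^MW_2^2(\nu_{v_i^\circ},\pi_{y_i^*})=\E\bigl[\norm{\Delta\mathbf m}^2+\norm{\boldsymbol\omega}^2\bigr]\lesssim\beta^2h^2d\,.
\]
By the same two lemmas, this remains true with $\widehat v_i^{(2)}$ in place of $v_i^\circ$. Restricting the average to $i>M/2$ costs a factor of $2$. For such $i$, Lemmas~\ref{lem:mono} and~\ref{lem:ideal} show that the law of a sample from $\pi_{y_i^*}$ is within $8h\sqrt d$ of $\pi$. Altogether, $W_2(\law X,\pi)\lesssim\beta h\sqrt d=c_0\eps\sqrt d$. Taking $c_0$ small finishes the proof, with the cost given by Lemma~\ref{lem:solve}. \qed

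\section{Proof of the lower bound}

\subsection{The hard instances}

Let $k\deq2R$ in case (i) and $k\deq\lceil1000\ell N\rceil$ in case (ii). Given any small absolute constant $c_1$, we can choose $c$ in Theorem~\ref{thm:lower} so that
\begin{equation}\label{eq:cond}
\eps\ell\le c_1\,,\qquad k^2\eps\ell\le c_1\kappa\,,\qquad k\ell\le c_1\eps^2d\,,
\end{equation}
and so that $k^3\ell\le c_1\eps^2d$ in case (i). These conditions force $d$ and $d/k$ to be large.

Write $x=(u,z)\in\R^m\times\R^n$ with $n=\lfloor d/2\rfloor$ and $m=d-n$. Set
\begin{gather*}
b\deq15\eps\sqrt{d/k}\,,\qquad\gamma\deq b/k\,,\qquad G\deq40kb\,,\qquad A\deq3Gb\,,\\
\theta\deq\sqrt{2^{11}A/m}\,,\qquad h_0\deq\frac1{320k^2}\,,\qquad s^2\deq\frac{h_0}{8\ell}\,,\qquad\lambda\deq\theta/s^2\,.
\end{gather*}
Then $\theta\lesssim\eps$ and $\lambda\lesssim k^2\eps\ell$. For small $c_1$,
\begin{equation}\label{eq:params}
\frac1{\sqrt m}\le\theta\le\frac1{12\ell}\,,\qquad\theta\le\lambda\le\min\Bigl\{\frac\kappa4,\frac1{h_0}\Bigr\}\,,\qquad6b\sqrt k\le\sqrt n\,,\qquad b^2\ge\frac\ell{c_1}\,.
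\end{equation}
In case (i) we also have $\gamma^2\ge\ell/c_1$.

Let $a_1,\dots,a_k$ be independent uniform unit vectors in $\R^n$, and let $\mathsf B$ be the centered ball of radius $3\sqrt n$. The usual bound on spherical caps gives
\begin{equation}\label{eq:cap}
\bP(|\ip{a_j}z|\ge r)\le2e^{-r^2/18}\qquad\text{for each fixed }z\in\mathsf B\,.
\end{equation}
Define the oscillating statistic, the gate, and the pieces of the chain by
\[
S(u)\deq\sum_{i=1}^m\cos(u_i/s)\,,\qquad\tau(u)\deq2A+\frac{\theta S(u)}{128}\,,\qquad H_j(z)\deq G\,\bigl(\ip{a_j}z+2b-j\gamma\bigr)\,.
\]
For $J\subseteq[k]$, let $H_J\deq\max_{j\in J}H_j$, with $H_\varnothing\deq-\infty$. Writing $\iota_{\mathsf B}$ for the convex indicator, set
\begin{align*}
f(u,z)&\deq\tfrac12\norm x^2+\tfrac\lambda2\norm u^2+\theta S(u)\,,\\
g_J(u,z)&\deq\tfrac\lambda2\norm u^2+\max\{H_J(z),\tau(u)\}+\iota_{\mathsf B}(z)\,,\qquad g\deq g_{[k]}\,.
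\end{align*}

Since $\norm{\theta\nabla^2S}_{\rm op}\le\lambda$, we have $I\preceq\nabla^2f\preceq(1+2\lambda)I\preceq\kappa I$. For the same reason, $g_J-\frac\lambda4\norm u^2$ is a maximum of convex functions. Near the origin $\tau>2A>H_{[k]}$, so $f$ and $g$ are even there, and both are minimized at $0$. The function $f$ does not depend on the $a_j$.

Call $a=(a_j)$ \emph{regular} if the $k\times n$ matrix with rows $a_j$ has all singular values in $[1/2,2]$. Since $k/n$ is small, this has probability at least $0.99$ by the standard bounds for Gaussian matrices \cite{Ver18}.

\subsection{The target sees the whole chain}

\begin{lemma}\label{lem:target}
If $a$ is regular, then with probability at least $0.99$ under $\pi$, $\ip{a_j}z\le-b/2$ for all $j$.
\end{lemma}

\begin{proof}
Let $P$ be the product measure under which $z\sim\cN(0,I)$ and each $u_i$ has law proportional to $e^{-\theta\cos(u_i/s)}\,\cN(0,(1+2\lambda)^{-1})$. Then $\pi\propto\mathbf 1_{\mathsf B}(z)\,e^{-\max\{H_{[k]},\tau\}}P$.

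We first show that $P(\tau\le0)\ge1/2$. Let $\xi\deq\cos(u_1/s)$ under the untilted Gaussian, whose variance is at least $h_0/3$. Then $\E\xi\le e^{-4\ell/3}\le\theta/12$ and $\E\xi^2\ge1/2$. Hence
\[
\E[\xi e^{-\theta\xi}]\le\E\xi-\theta\,\E\xi^2+\theta^2\le-\theta/3\,,\qquad\E e^{-\theta\xi}\le4/3\,.
\]
So $S$ has mean at most $-m\theta/4$ and variance at most $m$ under $P$. By Chebyshev's inequality, $S\le-m\theta/8$ with probability at least $1/2$. On this event, $\tau\le2A-m\theta^2/2^{10}=0$.

By regularity, there is $z_0$ with $\ip{a_j}{z_0}=-3b$ for all $j$ and $\norm{z_0}\le6b\sqrt k$. The symmetric set
\[
E\deq\{z:\norm z\le2\sqrt n,\ |\ip{a_j}z|\le b\text{ for all }j\}
\]
has Gaussian measure at least $1/2$. By symmetry and Jensen's inequality, $z_0+E$ has measure at least $\frac12e^{-18kb^2}$. Moreover, $z_0+E\subseteq\mathsf B\cap\{H_{[k]}\le0\}$. It follows that
\[
\pi(H_{[k]}\ge Gb/2)\le4e^{18kb^2-Gb/2}=4e^{-2kb^2}\le0.01\,.
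\]
Since $2b-j\gamma\ge b$, the inequality $H_{[k]}(z)<Gb/2$ implies the claim.
\end{proof}

\subsection{What the oracle sees}

Call an RGO query \emph{global} if $t>h_0$. All other queries, including first-order ones, are \emph{local}. In a global query the gate stays closed, whatever the center.

\begin{lemma}[Global queries]\label{lem:global}
For every $J$, $v$, and $t>h_0$, we have $\RGO_{g_J,t,v}(\tau<A)\le e^{-A/2}$.
\end{lemma}

\begin{proof}
Condition on $z$. The law of $u$ is proportional to $\varphi Q$, where $Q$ is an isotropic Gaussian with variance $(\lambda+1/t)^{-1}\ge h_0/2$ and
\[
\varphi\deq\exp\bigl(\max\{H_J(z),2A\}-\max\{H_J(z),\tau\}\bigr)\,,\qquad|\log\varphi|\le\theta|S|/128\,.
\]
Wherever $Q$ is centered, $|\E_QS|\le me^{-2\ell}\le1$. So $\E_Q|S|\le2\sqrt m$, and Jensen's inequality gives $\E_Q\varphi\ge e^{-\sqrt{A/2}}$. On $\{\tau<A\}$ we have $\theta S/128<-A$, and hence $\varphi\le e^{-A}e^{-\theta S/64}$. By Hoeffding's lemma,
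\[
\E_Qe^{-\theta S/64}\le\exp(1+m\theta^2/2^{13})=e^{1+A/4}\,.
\]
The conditional probability is thus at most $\exp(1+\sqrt{A/2}-3A/4)\le e^{-A/2}$.
\end{proof}

Each local query has a \emph{probe point} $\bar z\in\mathsf B$ that depends only on the query. For a first-order query at $(u,z)$, it is the projection of $z$ onto $\mathsf B$. For an RGO query with $v=(v_u,v_z)$, it is the mean of $\cN(v_z,tI)$ restricted to $\mathsf B$. We say that $J$ \emph{covers} the query if
\[
H_j(\bar z)\le H_J(\bar z)-G\gamma/2\qquad\text{for all }j\notin J\,.
\]

\begin{lemma}[Local queries]\label{lem:local}
Suppose that $J$ covers a local query. If it is a first-order query, the answers for $g$ and $g_J$ coincide. If it is an RGO query, then $\RGO_{g_J,t,v}(g\ne g_J)\le e^{-b^2}$.
\end{lemma}

\begin{proof}
In the first case, $g=g_J$ near the queried point. In the second, condition on $u$. The law of $z$ is the restricted Gaussian above, reweighted by $e^{-\phi}$ for the convex $G$-Lipschitz function $\phi=\max\{H_J,\tau(u)\}$. By Lemma~\ref{lem:slc}, its mean is within $h_0G=\gamma/8$ of $\bar z$. The same lemma then gives $|\ip{a_j}{z-\bar z}|\le\gamma/4$ for all $j$, except with probability $2ke^{-\gamma^2/(128h_0)}\le e^{-b^2}$. On this event, $H_{[k]}(z)=H_J(z)$.
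\end{proof}

\begin{lemma}\label{lem:answers}
Let $p\deq\RGO_{g_J,t,v}(g\ne g_J)$. The answers of the rich oracles for $g$ and $g_J$ to the query $(t,v)$ are within $e^{3\ell}\sqrt p$ in total variation.
\end{lemma}

\begin{proof}
We may assume $p\le1/2$. Let $\nu,\nu_J$ be the two RGO distributions and $Z,Z_J$ their normalizing constants. Since $g\ge g_J$, we have $1-p\le Z/Z_J\le1$ and $\nu\le(Z_J/Z)\,\nu_J$. Hence
\[
\norm{\nu-\nu_J}_{\TV}\le p\,,\qquad|\log(Z/Z_J)|\le2p\,,\qquad\chi^2(\nu\,\|\,\nu_J)\le2p\,.
\]
By Pr\'ekopa's theorem, the $u$-marginal of $\nu_J$ is $(\lambda/2)$-strongly log-concave. So the total variance of $\nu_J$ is at most $2m/\lambda+9n\le d^2$. By Cauchy--Schwarz, the means differ by at most $d\sqrt{2p}$. After the Gaussian noise is added, the answers are within $p+e^\ell\,(2p+d\sqrt{2p})\le e^{3\ell}\sqrt p$.
\end{proof}

\subsection{Simulating the oracle}

A \emph{simulator} maintains a growing set $J$ of revealed indices. On each query it may enlarge $J$, and it then answers with the rich oracle for $g_J$. Let $\cF$ denote the information available after the enlargement. This consists of the algorithm's randomness, the transcript so far, the history of $J$, and $(a_j)_{j\in J}$.

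\begin{lemma}\label{lem:sim}
Suppose that the algorithm makes at most $e^{2\ell}$ queries, and that some simulator has the following properties.
\begin{enumerate}
\item[(a)] At every query and at the end, conditionally on $\cF$, each $a_j$ with $j\notin J$ has density at most $2$ with respect to the uniform measure.
\item[(b)] With probability at least $0.95$, every local query is covered when it is answered, and $|J|\le k/2$ at the end.
\end{enumerate}
Then the conclusion of Theorem~\ref{thm:lower} holds.
\end{lemma}

\begin{proof}
Consider a global query. If $g\ne g_J$ at a point with $\tau\ge A$, then $H_j>A$ there for some $j\notin J$, so $\ip{a_j}z>b$. The measure $\RGO_{g_J,t,v}$ is $\cF$-measurable. By Lemma~\ref{lem:global}, (a), and \eqref{eq:cap}, the number $p$ of Lemma~\ref{lem:answers} satisfies
\[
\E[p\mid\cF]\le e^{-A/2}+4ke^{-b^2/18}\le e^{-b^2/20}\,.
\]
Covered local queries are handled by Lemma~\ref{lem:local}. Couple the real and simulated runs, with the same $a$, maximally at each query until they first differ. The probability that (b) fails or the runs differ is at most $0.05+e^{5\ell-b^2/40}\le0.06$.

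Let $\widehat z$ be the projection onto $\mathsf B$ of the $z$-component of the simulated output. By (a) and \eqref{eq:cap}, $\ip{a_j}{\widehat z}\ge-b/4$ for all $j\notin J$, except with probability $4ke^{-b^2/288}\le0.01$.

Let $\Psi(u,z)$ be the distance from the projection of $z$ onto $\mathsf B$ to the set $\{z':\ip{a_j}{z'}\le-b/2\text{ for all }j\}$. This function is $1$-Lipschitz. With probability at least $0.92$, $a$ is regular and the real output satisfies
\[
\Psi\ge\frac12\cdot\frac b4\sqrt{\frac k2}\ge\frac{b\sqrt k}{12}=\frac54\,\eps\sqrt d\,.
\]
Fix a regular $a$ for which this has conditional probability at least $0.92$. By Lemma~\ref{lem:target}, $\pi(\Psi=0)\ge0.99$. Thus $\norm{\widehat\pi-\pi}_{\TV}\ge0.91$ and $W_2(\widehat\pi,\pi)\ge\frac54\sqrt{0.91}\,\eps\sqrt d>\eps\sqrt d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In both cases there are at most $ke^\ell\le e^{2\ell}$ queries. It remains to construct the simulators.

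\paragraph{Case (i)}
In round $r$, take $J=[r]$. The unrevealed vectors are then independent of $\cF$, so (a) holds. At the end, $|J|\le R=k/2$.

The queries of round $r$ are independent of $a_r,\dots,a_k$. By \eqref{eq:cap}, their probe points satisfy $|\ip{a_j}{\bar z}|\le\gamma/4$ for all $j\ge r$, in all rounds, except with probability $2ke^{2\ell-\gamma^2/288}\le0.05$. On this event, $H_j(\bar z)\le H_r(\bar z)-G\gamma/2$ for all $j>r$. So (b) holds.

\paragraph{Case (ii)}
Now $\gamma$ may be small, and the pieces need not appear in order. Let $\mathsf u$ be the uniform probability measure on the sphere. For each $j\notin J$, the simulator keeps a set $E_j$ with $\mathsf u(E_j)\ge1/2$. The invariant is that, given $\cF$, the unrevealed $a_j$ are independent and uniform on the sets $E_j$. Initially $J=\varnothing$ and each $E_j$ is the whole sphere.

Nothing is updated on a global query, or once $|J|>k/2$. Otherwise, let $\bar z$ be the probe point, and let $\bP'$ denote probability conditional on the information before the update. Let $L$ be the largest number with
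\[
\sum_{j\notin J}\bP'(H_j(\bar z)\ge L)\ge2\ell\,.
\]
It exists because $k/2>2\ell$ and the sum is left-continuous in $L$. The update has two steps.
\begin{enumerate}
\item Reveal every $j$ with $H_j(\bar z)>L-G\gamma/2$. For the other $j\notin J$, intersect $E_j$ with the opposite constraint.
\item Reveal every $j$ for which now $\mathsf u(E_j)<1/2$.
\end{enumerate}
Each test involves a single $a_j$, and the answers depend only on revealed vectors. So the invariant is preserved, and (a) holds.

By independence, some previously unrevealed $j$ has $H_j(\bar z)\ge L$, except with probability $e^{-2\ell}$. In that case the query is covered.

We next bound $|J|$. Let $r_j\deq\bP'(H_j(\bar z)>L-G\gamma/2)$ for $j\notin J$. By the maximality of $L$, $\sum_{j\notin J}\bP'(H_j(\bar z)>L)\le2\ell$. The events $\{L-G\gamma/2<H_j(\bar z)\le L\}$ require the numbers $\ip{a_j}{\bar z}$ to lie in pairwise disjoint intervals. These numbers have a common law under $\mathsf u$, so the $\bP'$-probabilities of these events sum to at most $2$. Hence $\sum_{j\notin J}r_j\le2\ell+2$.

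Step 1 therefore reveals at most $N(2\ell+2)$ indices in expectation. It decreases $\mathsf u(E_j)$ by at most $r_j$, and an index revealed in step 2 has lost measure more than $1/2$. So step 2 reveals at most $2N(2\ell+2)$ indices. Altogether, $\E|J|\le9N\ell\le0.009k$. By Markov's inequality, (b) fails with probability at most $0.018+Ne^{-2\ell}\le0.05$. \qed

\section{Conclusion}

For $\kappa\ge2$, $\eps\ll1/\log d$, and $d\ge\kappa^{3/2}\eps^{-7/2}$, composite sampling to error $\eps$ per coordinate takes $\widetilde\Theta(\sqrt{\kappa/\eps})$ rounds of polynomially many RGO calls. The accelerated dependence on $\kappa$ carries over from optimization, but the logarithmic dependence on accuracy does not. The obstruction is not the randomness of the RGO. A smooth potential can bias fine-scale statistics that no wide Gaussian restriction can bias, and a convex term can depend on those statistics.

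\paragraph{Limitations}
Our bounds do not match when $\eps<(\kappa^3/d^2)^{1/7}$. At constant $\kappa$ and $W_2\le1/\sqrt\alpha$, they place the exponent of $d$ between $1/7$ and $1/4$. The number of calls per round in Theorem~\ref{thm:upper} is a large polynomial, which we have not optimized, and we have not implemented the algorithm. The lower bound does not cover proximal oracles, or denoisers given as exact real numbers. It also counts only calls to $g$, so it leaves open whether $d^{o(1)}$ evaluations of $\nabla f$ suffice when RGO calls are free.

\end{document}
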